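\documentclass[a4paper, leqno, 10pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\Cyl}{\mathcal C}
\newcommand{\Reg}{\mathcal R}
\newcommand{\K}{\mathsf K}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ii}{\mathrm i}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\renewcommand{\Im}{\operatorname{Im}}
\let\epsilon\varepsilon
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}[section]

\begin{document}
\title[Slowest Local Observables of Dyson Brownian Motion]{The Slowest Local Observables of the Infinite Dyson Brownian Motion Undergo a Transition in $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{infinite Dyson Brownian motion, Poincar\'e inequality, ice-fishing problem}

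\begin{abstract}
For every $\beta>0$, we find the leading asymptotics as $L\to\infty$ of each min--max eigenvalue of the Dirichlet form of the unlabelled infinite Dyson Brownian motion, restricted to cylinder functions of the window $(-L,L)$. Asymptotic minimisers of the ratio of energy to variance are close to linear statistics if $\beta<\beta_c$, and to the cosine of a collective phase if $\beta>\beta_c$. The threshold $\beta_c\in[3,4)$, numerically $3.13$, is determined by the first eigenvalue of the ice-fishing problem.
\end{abstract}

\maketitle

\section*{}
The infinite Dyson Brownian motion at inverse temperature $\beta>0$ is the system of particles on $\R$ with the formal equation
\begin{align}\tag{DBM}
\diff X_t^i=\diff B_t^i+\frac\beta2\sum_{l\ne i}\frac{\diff t}{X_t^i-X_t^l},\qquad i\in\Z,
\end{align}
driven by independent Brownian motions; see \cite{Dys62,Spo87,Osa12,Tsa16}. We use only its equilibrium measure, the $\mathsf{sine}_\beta$ process, and the energy $\E$ of the unlabelled dynamics. Both make sense for all $\beta>0$. Suzuki \cite{Suz24} proved that there is no spectral gap at $\beta=2$, in contrast with the planar Ginibre dynamics \cite{Suz26}. His test functions are linear statistics of width $L$, for which the ratio $\E/\Var$ is $O(1/L)$.

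We ask whether such test functions are the best ones. \emph{Among all observables of a long window, which have the smallest ratio $\E/\Var$, and how small is it?} We call these observables the slowest. The answer depends on the temperature. Linear statistics are asymptotically the slowest below an explicit threshold $\beta_c\in[3,4)$, in particular for $\beta=1,2$. Above it, in particular for $\beta=4$, a bounded non-Gaussian observable takes over. We obtain the asymptotics of every eigenvalue of the window, and the transition is a crossing of two of them.

Restricting $\E$ to observables of a window is the upper approximation scheme of \cite{Osa96,KOT21}, in which particles leave and enter through the endpoints. We know of no earlier sharp asymptotics for its gap under $\mathsf{sine}_\beta$, for any $\beta$. The closest result is Sutherland's spectrum for $N$ particles on a circle \cite{Sut72}. It has a similar crossing, at $\beta=2$, but its gap vanishes as $N\to\infty$ and so does not bound the gap of a fixed window. Convexity of the logarithmic energy has given functional inequalities for finite confined gases \cite{CL20}, for particles conditioned on a good exterior configuration \cite{EY15}, and for the heat kernel measures of the infinite system \cite{Suz23}. In our problem the exterior is averaged out, the energy is flat under translations, and an observable may concentrate on rare configurations.

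\subsection*{List of Notation}
\begin{itemize}
\item $\mu$ for the law of the $\mathsf{sine}_\beta$ process of intensity one, on the space of locally finite point measures $\gamma$ on $\R$; $\|\cdot\|$ and $\Var$ for the norm and the variance in $L^2(\mu)$;
\item $\tau_a$ for the translation of all particles by $a$; $\T:=\R/\Z$; $u^*(\gamma):=\int u\diff\gamma$;
\item $\Cyl_L$ for the \emph{cylinder functions of the window}, $U=\Phi(u_1^*,\dots,u_k^*)$ with $u_i\in C_c^\infty((-L,L))$ and $\Phi\in C_b^\infty(\R^k)$;
\item $\nabla U(\gamma,x):=\sum_i\partial_i\Phi(u_1^*,\dots,u_k^*)\,u_i'(x)$ for the derivative in the particle $x$, and
$$\Gamma(U)(\gamma):=\int|\nabla U(\gamma,x)|^2\diff\gamma(x),\qquad \E(U):=\frac12\int\Gamma(U)\diff\mu\ ;$$
\item $\lambda_j(L):=\inf_{\mathcal V}\sup_{0\ne U\in\mathcal V}\E(U)/\|U\|^2$ for the \emph{eigenvalues of the window}, where $j\ge0$ and $\mathcal V$ runs over the $(j+1)$-dimensional subspaces of $\Cyl_L$ on which $\|\cdot\|$ is a norm;
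\item $[v]^2:=\frac1{2\pi}\iint_{\R^2}\bigl(\frac{v(t)-v(t')}{t-t'}\bigr)^2\diff t\diff t'$, which equals $\frac1{2\pi}\int|p|\,|\hat v(p)|^2\diff p$ for $v\in L^2(\R)$;
\item $\K$ for the compact positive definite operator on the mean-zero functions in $L^2(-1,1)$ given by
$$\langle e,\K e\rangle:=-\frac1\pi\iint\log|t-t'|\,e(t)e(t')\diff t\diff t'=\frac1{2\pi}\int\frac{|\hat e(p)|^2}{|p|}\diff p\ ;$$
\item $(e_k)_{k\ge1}$ for an orthonormal basis with $\K e_k=\nu_k^{-1}e_k$ and $0<\nu_1\le\nu_2\le\dots\to\infty$, and $h_k(t):=\int_{-1}^te_k$;
\item $\xi_L(u)$ for the \emph{centred linear statistic} of $u\in H_0^1(-1,1)$, and $\Theta_L$ for the \emph{phase}:
$$\xi_L(u):=\int_{(-L,L)}u\Bigl(\frac xL\Bigr)\bigl(\diff\gamma(x)-\diff x\bigr),\qquad \Theta_L:=\int_{(-L,L)}\frac{x+L}{2L}\diff\gamma(x)\mod 1\ ;$$
\item $0=\Lambda_0<\Lambda_1\le\Lambda_2\le\cdots$ for the list, with multiplicity, of the numbers
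$$\pi^2m^2+\frac{\pi\beta}2\sum_{k\ge1}p_k\nu_k,\qquad m\in\Z,\quad p_k\in\{0,1,2,\dots\},\quad\sum_kp_k<\infty.$$
\end{itemize}
The $\lambda_j(L)$ involve only cylinder functions, so they do not depend on a choice of closed extension of $\E$. The $\nu_k$ are the eigenvalues of the \emph{ice-fishing problem}, which describes a fluid sloshing in a half-plane under a rigid lid with aperture $(-1,1)$. Numerically $\nu_1\approx2.006$ \cite{HTW70,Mil72}. We set
$$\beta_c:=2\pi/\nu_1\approx3.13 .$$
The bounds $3\le\beta_c<4$ are proved in Remark~\ref{r:threshold}.

\begin{thm*}
Let $\beta>0$.

\smallskip\noindent{\rm(a)} For every fixed $j\ge0$, we have $L\lambda_j(L)\to\Lambda_j$ as $L\to\infty$. In particular,
$$\lim_{L\to\infty}\ L\inf_{\substack{U\in\Cyl_L\\ \Var(U)>0}}\frac{\E(U)}{\Var(U)}=\Lambda_1=\pi^2\min\Bigl\{\frac\beta{\beta_c},1\Bigr\}.$$

\noindent{\rm(b)} Let $U_L\in\Cyl_L$ have mean zero and variance one, and suppose that $L\E(U_L)\to\Lambda_1$. If $\beta<\beta_c$, there are $v_L\in\operatorname{span}\{h_k:\nu_k=\nu_1\}$ such that
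$$\|U_L-\xi_L(v_L)\|\to0.$$
If $\beta>\beta_c$, there are $\alpha_L\in\R$ such that
$$\|U_L-\sqrt2\cos(2\pi\Theta_L+\alpha_L)\|\to0,$$
and $U_L$ is asymptotically independent of $\xi_L(u)$ for each fixed $u\in H_0^1(-1,1)$.
\end{thm*}

The function $e^{2\pi\ii\Theta_L}$ is a continuum version of the twist of Lieb, Schultz and Mattis \cite{LSM61}. A spectrum made of a winding number and oscillators is what Haldane's harmonic fluid picture \cite{Hal81} suggests. The main work is the lower bound in (a). It uses convexity transverse to the centre of mass of a block of particles, an idea found in \cite{BEY14}, and E.~Milman's comparison of spectra through contractions \cite{Mil18}. Rare configurations are controlled by a weighted version of the loop equation method of \cite{BMP22}.

\section{Proof of the Theorem}

Take $N$ points on $\R/N\Z$ with density proportional to $\prod_{i<l}|\sin\kappa(x_i-x_l)|^\beta$, where $\kappa:=\pi/N$. Let $\mu_N$ be the law of their periodic extension to $\R$. For a smooth symmetric function $F$ of these points, let $\|F\|_N$ be its $L^2(\mu_N)$ norm and put $\E_N(F):=\frac12\int\sum_i|\partial_iF|^2\diff\mu_N$. If $N>2L$, each $U\in\Cyl_L$ is such a function, and $\sum_i|\partial_iU|^2=\Gamma(U)$. We rely on four known results.

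\begin{itemize}
\item {\bf (circular approximation)} The measures $\mu_N$ converge weakly to $\mu$, which is translation invariant with intensity one \cite{KS09,VV09,Nak14}. Consequently,
\begin{align}\label{e:conv}
\|U\|_N\to\|U\|,\qquad\E_N(U)\to\E(U)\qquad(U\in\Cyl_L).
\end{align}
Indeed, $\Gamma(U)$ is continuous and bounded by some $u^*$ with $0\le u\in C_c(\R)$. As $u^*$ has the same mean under all $\mu_N$ and $\mu$, it is uniformly integrable along the sequence.

\item {\bf (central limit theorem)} For $u\in C_c^\infty((-1,1))$, the law of $\xi_L(u)$ under $\mu$ tends to the centred Gaussian law with variance $[u]^2/(\pi\beta)=\langle u',\K u'\rangle/(\pi\beta)$ \cite[Thm.~1]{Leb21}.

\item {\bf (spectrum on the circle)} The symmetric trigonometric polynomials on $(\R/N\Z)^N$ have a basis of Jack polynomials $J_{\mathbf k}$, indexed by integers $k_1\ge\dots\ge k_N$. It is orthogonal for both $\|\cdot\|_N$ and $\E_N$, and
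\begin{align}\label{e:jack}
\begin{gathered}
J_{\mathbf k}\circ\tau_a=e^{2\pi\ii a\sum_ik_i/N}J_{\mathbf k},\\
E_{\mathbf k}:=\frac{\E_N(J_{\mathbf k})}{\|J_{\mathbf k}\|_N^2}=\frac{2\pi^2}{N^2}\Bigl(\sum_ik_i^2+\frac\beta2\sum_{i<l}(k_i-k_l)\Bigr);
\end{gathered}
\end{align}
see \cite{Sut72} and \cite[Ch.~11--12]{For10}.

\item {\bf (contraction theorem)} Let $\mathsf g$ be a Gaussian measure on a Euclidean space, with any non-degenerate covariance. A probability measure $e^{-\psi}\mathsf g$ with $\psi$ convex is the image of $\mathsf g$ under a $1$-Lipschitz map \cite{Caf00}, \cite[\S1]{KM12}. The value $\psi=+\infty$ is allowed, by approximation with finite convex functions and the Arzel\`a--Ascoli theorem.
\end{itemize}

\begin{proof}[Proof of the Theorem]
Steps 1--3 give the lower bound in (a), Step 4 gives the upper bound, and Step 5 gives (b). The estimates \eqref{e:rare}, \eqref{e:shift} and \eqref{e:slosh} are proved afterwards.

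\medskip\noindent\emph{Step 1: labelled coordinates.}
Fix $0<\epsilon<1/20$ and put
$$n:=\lceil(1+3\epsilon)L\rceil,\qquad M:=\lfloor L/\epsilon\rfloor.$$
In Steps 1--3, $L$ is large after $\epsilon$ has been chosen, and $N>2M$ is large after $L$ has been chosen. Consider the $N$-dimensional convex set
$$\Omega:=\{x=(x_i)_{i\in\Z}:\ x_i<x_{i+1},\ x_{i+N}=x_i+N\}.$$
We call $x$ a \emph{labelling} of $\gamma_x:=\sum_i\delta_{x_i}$. The labellings of $\gamma_x$ are the $\sigma^lx$ with $l\in\Z$, where $(\sigma x)_i:=x_{i+1}$. The function
$$V(x):=-\beta\sum_{1\le i<l\le N}\log\sin\kappa(x_l-x_i)$$
is invariant under $\sigma$ and under translations. The set $\{x_0<0\le x_1\}$ is a fundamental domain for $\sigma$. Hence a constant multiple $\mathsf m$ of $e^{-V}\diff x$ satisfies
\begin{align}\label{e:unfold}
\int_\Omega\Psi\diff\mathsf m=\int\sum_{x:\,\gamma_x=\gamma}\Psi(x)\diff\mu_N(\gamma)\qquad(\Psi\ge0).
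\end{align}
We separate the centre of mass of the block $|i|\le n$ by writing
$$s(x):=\frac1{2n+1}\sum_{|i|\le n}x_i,\qquad y_i(x):=x_i-s(x).$$
Then $\mathsf m=\rho(\diff y)\otimes\diff s$, where $\rho$ has density proportional to $e^{-V}$ on $\Omega\cap\{s=0\}$. Define
\begin{align*}
G&:=\{y\in\Omega:\ s(y)=0,\ |y_i-i|\le2\epsilon L\text{ for }|i|\le M\},\\
\Reg&:=\{\gamma:\ |\gamma(I)-|I||\le\epsilon L\text{ for all intervals }I\subset[-4M,4M]\},\\
\omega(\gamma)&:=\sum_{x:\,\gamma_x=\gamma}\chi(s(x))\mathbf 1_G(y(x)),\qquad\chi(s):=(1-|s|)_+ .
\end{align*}
The set $G$ is convex and $0<\rho(G)<\infty$. We claim that
\begin{align}\label{e:weight}
(1-12\epsilon)\mathbf 1_\Reg\le\omega\le1+12\epsilon.
\end{align}

The sequence $s(\sigma^lx)$ is increasing in $l$, with increments $(x_{l+n+1}-x_{l-n})/(2n+1)$. Therefore
\begin{align}\label{e:steps}
y(x)\in G\quad\Longrightarrow\quad|s(\sigma^lx)-s(x)-l|\le2\epsilon|l|\quad\text{for }|l|\le3.
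\end{align}
If in addition $|s(x)|<1$, then $\chi(s(\sigma^lx))=0$ for $|l|\ge3$. Since $\sum_{|l|\le2}\chi(s(x)+l)=1$, it follows that
$$\Bigl|\sum_{l\in\Z}\chi(s(\sigma^lx))-1\Bigr|\le12\epsilon.$$
This proves the upper bound in \eqref{e:weight}.

Now let $\gamma\in\Reg$, and let $x$ be a labelling with $x_{-n}\le1$ and $x_{n+1}\ge-1$. Each of $(1,4M]$ and $[-4M,-1)$ contains more than $2M$ particles, so $|x_i|\le4M$ for $|i|\le M$. Thus $|x_l-x_i-(l-i)|\le\epsilon L+1\le2\epsilon L$ for $|i|,|l|\le M$. Averaging over $|i|\le n$ gives $y(x)\in G$. This applies to every labelling with $|s(x)|<1$. It also applies to the labelling with $s(x)\le0<s(\sigma x)$, and then \eqref{e:steps} shows that $x$ or $\sigma x$ has $|s|<1$. The lower bound in \eqref{e:weight} follows.

\medskip\noindent\emph{Step 2: making the centre of mass periodic.}
We use two estimates for $U\in\Cyl_L$, valid for all large $N$:
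\begin{align}
\int_{\Reg^c}U^2\diff\mu_N&\le C_{\beta,\epsilon}\bigl(L^{-2}\|U\|_N^2+L^{-1}\E_N(U)\bigr),\label{e:rare}\\
\|U\circ\tau_1-U\|_N^2&\le\frac2\beta\,\E_N(U).\label{e:shift}
\end{align}
Let $W:=\{(w_i)_{|i|\le n}:\sum_iw_i=0\}$ with its Euclidean norm. Let $\bar\rho$ be the image of $\rho|_G$ under $y\mapsto w:=(y_i)_{|i|\le n}$. For $U\in\Cyl_L$ put
$$f(w,s):=U\Bigl(\sum_{|i|\le n}\delta_{w_i+s}\Bigr).$$
If $y(x)\in G$ and $|s(x)|\le1$, all particles in $(-L,L)$ have labels $|i|\le n$. In that case
\begin{align}\label{e:split}
U(\gamma_x)=f(w,s),\qquad\Gamma(U)(\gamma_x)=|\nabla_wf|^2+\frac{|\partial_sf|^2}{2n+1}.
\end{align}
For $s\in[0,1]$ define
$$\tilde f(w,s):=(1-s)f(w,s)+sf(w,s-1),\qquad\Delta(w,s):=f(w,s)-f(w,s-1).$$
As $\tilde f(w,0)=\tilde f(w,1)$, this is a bounded Lipschitz function on $W\times\T$, smooth in $w$ and linear in $U$. By \eqref{e:steps}, a configuration has at most two labellings with $y\in G$ and $s\in[0,1]$. So \eqref{e:unfold} and \eqref{e:shift} give
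\begin{align}\label{e:Delta}
\iint\Delta^2\diff\bar\rho\diff s\le2\|U-U\circ\tau_{-1}\|_N^2\le\frac4\beta\E_N(U).
\end{align}
We have $\tilde f^2=(1-s)f(w,s)^2+sf(w,s-1)^2-s(1-s)\Delta^2$. By \eqref{e:unfold}, the first two terms integrate to $\int U^2\omega\diff\mu_N$. Hence, by \eqref{e:weight},
\begin{align}\label{e:norm}
\iint\tilde f^2\diff\bar\rho\diff s\ge(1-12\epsilon)\|U\|_N^2-\int_{\Reg^c}U^2\diff\mu_N-\frac1\beta\E_N(U).
\end{align}
Next consider
$$\mathcal Q(\tilde f):=\frac12\iint\Bigl(|\nabla_w\tilde f|^2+\frac{|\partial_s\tilde f|^2}{2n+1}\Bigr)\diff\bar\rho\diff s.$$
The gradient of $\tilde f$ is the convex combination of the gradients of $f$ at $s$ and $s-1$, with an extra term $-\Delta$ in the $s$-component. By Jensen's inequality and \eqref{e:split}, the convex combination has energy at most $\frac12\int\Gamma(U)\omega\diff\mu_N$. With \eqref{e:weight} and \eqref{e:Delta} we obtain
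\begin{align}\label{e:energy}
\mathcal Q(\tilde f)^{1/2}\le\bigl((1+12\epsilon)^{1/2}+(\beta L)^{-1/2}\bigr)\E_N(U)^{1/2}.
\end{align}

\medskip\noindent\emph{Step 3: comparison with a Gaussian measure.}
For $v=(v_i)_{|i|\le M}$ and $w\in W$, put
$$Q(v):=\sum_{-M\le i<l\le M}\frac{(v_l-v_i)^2}{(l-i+4\epsilon L)^2},\qquad A(w):=\min\{Q(v):\ v_i=w_i\text{ for }|i|\le n\}.$$
Then $A$ is a positive definite quadratic form on $W$. Its eigenvalues $a_1\le a_2\le\cdots$ depend only on $\epsilon$ and $L$. For each fixed $k$ they satisfy
\begin{align}\label{e:slosh}
\liminf_{\epsilon\to0}\ \liminf_{L\to\infty}\ La_k\ge\pi\nu_k.
\end{align}

The labels $-M,\dots,M$ are distinct modulo $N$, and $\kappa^2/\sin^2(\kappa t)\ge t^{-2}$. So at every point of $G$, the Hessian of $V$ in a direction $v$ is at least $\beta Q(v)$. Thus $V(y)-\frac\beta2A(w)$ is convex on $G$. Marginals of log-concave functions are log-concave \cite{Pre73}, and therefore
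$$\diff\bar\rho=e^{-\frac\beta2A(w)-\psi(w)}\diff w$$
for a convex $\psi:W\to\R\cup\{+\infty\}$. Let $\mathsf g$ be the Gaussian probability measure proportional to $e^{-\frac\beta2A(w)}\diff w$. The contraction theorem gives a $1$-Lipschitz map $T$ which sends $\mathsf g$ to $\bar\rho/\bar\rho(W)$.

Let $\mathcal Q_{\mathsf g}$ be the form $\mathcal Q$ with $\mathsf g$ in place of $\bar\rho$. The Rayleigh quotient of $\tilde f(Tw,s)$ for $\mathcal Q_{\mathsf g}$ is at most that of $\tilde f$ for $\mathcal Q$. Fourier modes and Hermite polynomials diagonalise $\mathcal Q_{\mathsf g}$, and its eigenvalues $\ell_0\le\ell_1\le\cdots$ are the numbers
$$\frac{2\pi^2m^2}{2n+1}+\frac\beta2\sum_kp_ka_k,\qquad m\in\Z,\quad p_k\in\{0,1,2,\dots\}.$$
Here $\ell_j$ is a continuous, non-decreasing, $1$-homogeneous function of $(2n+1)^{-1},a_1,\dots,a_j$. So \eqref{e:slosh} implies
\begin{align}\label{e:ell}
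\liminf_{\epsilon\to0}\ \liminf_{L\to\infty}\ L\ell_j\ge\Lambda_j.
\end{align}

Let $\lambda$ be a real number larger than $\liminf_LL\lambda_j(L)$. For arbitrarily large $L$, there is a $(j+1)$-dimensional space $\mathcal V\subset\Cyl_L$ with $L\E(U)<\lambda\|U\|^2$ on $\mathcal V\setminus\{0\}$. By \eqref{e:conv}, the same inequality holds for $\E_N$ and $\|\cdot\|_N$ when $N$ is large. If $L$ is large in terms of $\beta,\epsilon,\lambda$, then \eqref{e:rare}, \eqref{e:norm} and \eqref{e:energy} give
$$\iint\tilde f^2\diff\bar\rho\diff s\ge(1-13\epsilon)\|U\|_N^2,\qquad\mathcal Q(\tilde f)\le(1+13\epsilon)\E_N(U)\qquad(U\in\mathcal V).$$
In particular, the functions $\tilde f(Tw,s)$ form a space of dimension $j+1$. The min--max principle yields $L\ell_j\le\frac{1+13\epsilon}{1-13\epsilon}\lambda$, so $\Lambda_j\le\lambda$ by \eqref{e:ell}. We have proved
\begin{align}\label{e:lower}
\liminf_{L\to\infty}L\lambda_j(L)\ge\Lambda_j.
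\end{align}

\medskip\noindent\emph{Step 4: trial functions.}
Call a function $U$, together with its gradient, \emph{admissible} if there are $U_r\in\Cyl_L$ with $U_r\to U$ in $L^2(\mu)$ and $\nabla U_r\to\nabla U$ in $L^2(\diff\gamma(x)\diff\mu(\gamma))$. Allowing admissible functions does not change $\lambda_j(L)$. We check that
\begin{align}\label{e:trial}
U=\Phi\bigl(\Theta_L,\xi_L(u_1),\dots,\xi_L(u_k)\bigr),\qquad\Phi\in C_b^\infty(\T\times\R^k),\quad u_i\in H_0^1(-1,1),
\end{align}
is admissible, with the gradient given by the chain rule.

The phase is built from the profile $h_0(t):=(1+t)/2$, which we extend by $0$ to the left of $-1$ and by $1$ to the right of $1$. By approximation in $H^1(-1,1)$ and dominated convergence, we may take $u_i\in C_c^\infty((-1,1))$ and replace $h_0$ by a smooth $h$ which equals $0$ near $-1$ and $1$ near $1$. Then $e^{2\pi\ii\Theta_L}$ becomes $\prod_{x\in\gamma}(1+\varphi(x))$, where $\varphi:=e^{2\pi\ii h(\cdot/L)}-1$ is smooth and compactly supported in $(-L,L)$. Choose $0\le u_0\in C_c^\infty((-L,L))$ equal to $1$ on the support of $\varphi$. On $\{u_0^*\le r\}$, Newton's identities express the product as a fixed polynomial in the bounded quantities $(\varphi^p)^*$, $1\le p\le r$. Let $\zeta\in C_c^\infty((-1,1))$ equal $1$ near $0$. Then $\zeta(u_0^*/r)U$ belongs to $\Cyl_L$ and approximates $U$ as $r\to\infty$.

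By \eqref{e:lower}, admissible functions satisfy $\Var(U)\le C_\beta L\E(U)$ for large $L$. Apply this to $r\tanh(\xi_L(u)/r)$ and let $r\to\infty$. Fatou's lemma gives
\begin{align}\label{e:var}
\|\xi_L(u)\|^2\le C_\beta\int|u'|^2\qquad(u\in H_0^1(-1,1),\ L\text{ large}),
\end{align}
and $\xi_L(u)$ is itself admissible. By \eqref{e:var}, the central limit theorem extends to all $u\in H_0^1(-1,1)$. We also have
\begin{align}\label{e:lln}
\frac1L\int g\Bigl(\frac xL\Bigr)\diff\gamma(x)\to\int g\quad\text{in }L^1(\mu)\qquad(g\in L^1(-1,1)).
\end{align}
For $g\in C_c^\infty((-1,1))$ this follows from \eqref{e:var}. The general case follows by density, because the left side defines a contraction from $L^1(\R)$ to $L^1(\mu)$.

For $h=h_0$ or $h\in H_0^1(-1,1)$, we have $L(h(\cdot+a/L)-h)\to ah'$ in $L^1(\R)$. So \eqref{e:lln} shows that, in probability,
$$\Theta_L\circ\tau_a-\Theta_L\to a\mod1,\qquad\xi_L(u)\circ\tau_a-\xi_L(u)\to0.$$
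Since $\mu$ is translation invariant, every limit law of $(\Theta_L,\xi_L(u_1),\dots,\xi_L(u_k))$ is invariant under rotations of its first coordinate. Hence \emph{$\Theta_L$ is asymptotically uniform on $\T$ and independent of the $\xi_L(u_i)$}.

Now take $k=j$ and $u_i=h_i$ in \eqref{e:trial}. The limit law $\mathsf p$ is the product of the uniform law on $\T$ and the centred Gaussian laws with variances $(\pi\beta\nu_i)^{-1}$. Write $\partial_0$ for the derivative on $\T$. Then
$$L\Gamma(U)=\sum_{i,l=0}^j\partial_i\Phi\,\partial_l\Phi\cdot\frac1L\int(h_i'h_l')\Bigl(\frac xL\Bigr)\diff\gamma(x).$$
The functions $\sqrt2h_0',h_1',\dots,h_j'$ are orthonormal. Thus \eqref{e:lln} gives
\begin{align}\label{e:limit}
\|U\|^2\to\int\Phi^2\diff\mathsf p,\qquad L\E(U)\to\int\Bigl(\frac14|\partial_0\Phi|^2+\frac12\sum_{i=1}^j|\partial_i\Phi|^2\Bigr)\diff\mathsf p.
\end{align}
The limiting form has $C_b^\infty(\T\times\R^j)$ as a core, and its first $j+1$ eigenvalues are $\Lambda_0,\dots,\Lambda_j$. Applying \eqref{e:limit} on $(j+1)$-dimensional spaces of functions $\Phi$ gives $\limsup_LL\lambda_j(L)\le\Lambda_j$.

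Finally, $\lambda_1(L)=\inf\E(U)/\Var(U)$. One inequality comes from $\mathcal V=\operatorname{span}\{1,U\}$. The other holds because every two-dimensional space contains a non-zero function of mean zero. This proves (a).

\medskip\noindent\emph{Step 5: asymptotic minimisers.}
Let $d$ be the multiplicity of $\Lambda_1$, so that $\Lambda_{d+1}>\Lambda_1$. We first find a $d$-dimensional space $\mathcal W_L$ of centred admissible functions on which
\begin{align}\label{e:near}
L\E(U)\le(\Lambda_1+o(1))\|U\|^2.
\end{align}
If $\beta>\beta_c$, then $d=2$. We take the span of the centred versions of $\cos2\pi\Theta_L$ and $\sin2\pi\Theta_L$, and \eqref{e:near} follows from \eqref{e:limit}. If $\beta<\beta_c$, then $d$ is the multiplicity of $\nu_1$, and we take $\{\xi_L(u):u\in\operatorname{span}(h_1,\dots,h_d)\}$. Here $L\E(\xi_L(u))=\frac12\int|u'|^2$. The central limit theorem and Fatou's lemma give $\liminf_L\|\xi_L(u)\|^2\ge(\pi\beta\nu_1)^{-1}\int|u'|^2$. This is uniform on the unit sphere of the span by \eqref{e:var}, so \eqref{e:near} holds.

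We claim that the distance from $U_L$ to $\mathcal W_L$ tends to zero. We may assume $U_L\notin\mathcal W_L$, and diagonalise $L\E$ on the $(d+1)$-dimensional space $\mathcal W_L+\R U_L$. After adjoining the constants, (a) shows that the smallest eigenvalue is at least $\Lambda_1-o(1)$ and the largest is at least $\Lambda_{d+1}-o(1)$. A unit vector satisfying \eqref{e:near} therefore has component $o(1)$ along the top eigenvector. So $U_L$ and the $d$-dimensional space $\mathcal W_L$ both lie within angle $o(1)$ of the span of the other $d$ eigenvectors. This proves the claim, and (b) for $\beta<\beta_c$.

For $\beta>\beta_c$, the phase $\Theta_L$ is asymptotically uniform. So each unit vector of $\mathcal W_L$ is within $o(1)$ of some $\sqrt2\cos(2\pi\Theta_L+\alpha)$. The asymptotic independence now follows from Step 4.
\end{proof}

\begin{proof}[Proof of \eqref{e:rare}]
Let $z\in\mathbb C$ satisfy $0<\eta:=\Im z\le1/\kappa$. Put
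$$v(x):=\kappa\cot\kappa(x-z),\qquad g(z):=\sum_{i=1}^Nv(x_i).$$
The partial fraction expansion of the cotangent gives $\Im g(z)=\int\Im(x-z)^{-1}\diff\gamma(x)>0$. We first show that
\begin{align}\label{e:law}
\int U^2|g(z)-\ii\pi|^2\diff\mu_N\le C_\beta\bigl(\eta^{-2}\|U\|_N^2+\eta^{-1}\E_N(U)\bigr).
\end{align}
We have the identities
$$v'=-v^2-\kappa^2,\qquad(v(x)-v(x'))\,\kappa\cot\kappa(x-x')=-v(x)v(x')-\kappa^2.$$
The density of the $N$ points belongs to $W^{1,1}$ for every $\beta>0$. Integrating by parts along the vector field $(v(x_i))_i$, we get for smooth $\Psi$
\begin{align}\label{e:loop}
\frac\beta2\int\Psi\,(g^2+\pi^2)\diff\mu_N=\int\sum_i\Bigl(v(x_i)\partial_i\Psi+\Bigl(1-\frac\beta2\Bigr)v'(x_i)\Psi\Bigr)\diff\mu_N.
\end{align}
Write $D:=|g-\ii\pi|$ and $P:=|g+\ii\pi|\ge\Im g+\pi$. Since
$$\Im v=\frac{\kappa\sinh2\kappa\eta}{2|\sin\kappa(x-z)|^2}\ge\eta|v'|,\qquad|v|\le\kappa\coth\kappa\eta\le\frac2\eta,\qquad|v|^2\le|v'|+\kappa^2,$$
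and $N\kappa^2\le\pi/\eta$, we have
$$\sum_i|v'(x_i)|\le\frac P\eta,\qquad\sum_i|v(x_i)|^2\le\frac P\eta,\qquad\sum_i|v(x_i)v'(x_i)|\le\frac{2P}{\eta^2}.$$
In \eqref{e:loop} choose $\Psi=U^2\phi$ with $\phi:=\overline{(g-\ii\pi)}/(g+\ii\pi)$. Then
$$\phi\,(g^2+\pi^2)=D^2,\qquad|\phi|=D/P\le1,\qquad|\partial_i\phi|\le2|v'(x_i)|/P.$$
With $X:=\|UD\|_N$, the Cauchy--Schwarz inequality gives
$$\frac\beta2X^2\le2\Bigl(\frac{2\E_N(U)}\eta\Bigr)^{1/2}X+\frac4{\eta^2}\|U\|_N^2+\frac{|1-\beta/2|}\eta\|U\|_NX,$$
which implies \eqref{e:law}.

Next, there are $\delta>0$ and a finite set $Z$ in the upper half-plane, depending only on $\epsilon$, with the following property. If a positive measure $\varsigma$ satisfies $|\int\Im(t-z)^{-1}\diff\varsigma(t)-\pi|\le\delta$ for all $z\in Z$, then $|\varsigma(I)-|I||\le\epsilon$ for all intervals $I\subset[-4/\epsilon,4/\epsilon]$. Otherwise there would be a sequence of counterexamples whose Poisson integrals tend to $\pi$ on a countable dense set. The measures $(1+t^2)^{-1}\diff\varsigma$ would have bounded mass on $\R\cup\{\infty\}$. Uniqueness in the Herglotz representation would then force $\varsigma$ to converge vaguely to Lebesgue measure. Such convergence is uniform over subintervals of a compact interval, a contradiction.

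Apply this to $\varsigma=L^{-1}\sum_{x\in\gamma}\delta_{x/L}$, whose Poisson integral at $z$ is $\Im g(Lz)$. We obtain
$$\mathbf 1_{\Reg^c}\le\delta^{-2}\sum_{z\in Z}|g(Lz)-\ii\pi|^2,$$
and \eqref{e:rare} follows from \eqref{e:law}.
\end{proof}

\begin{proof}[Proof of \eqref{e:shift}]
In \eqref{e:jack}, put $d_p:=k_p-k_{p+1}\ge0$ for $1\le p<N$. Then
$$\sum_ik_i\equiv\sum_ppd_p\mod N,\qquad\sum_{i<l}(k_i-k_l)=\sum_pp(N-p)d_p.$$
Using $\sin\pi t\le4t(1-t)$ on $[0,1]$, we find
$$\bigl|e^{2\pi\ii\sum_ik_i/N}-1\bigr|\le2\sum_pd_p\sin\frac{\pi p}N\le\frac8{N^2}\sum_pp(N-p)d_p\le\frac{8E_{\mathbf k}}{\pi^2\beta}.$$
The left side is at most $2$, so its square is at most $2E_{\mathbf k}/\beta$. By orthogonality, \eqref{e:shift} holds for all symmetric trigonometric polynomials. These are $C^1$-dense in the smooth symmetric functions.
\end{proof}

\begin{proof}[Proof of \eqref{e:slosh}]
Take a sequence of parameters with $\epsilon\to0$, $\epsilon L\to\infty$ and $La_k\to a<\infty$. We must show that $a\ge\pi\nu_k$.

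Choose orthogonal eigenvectors of $A$ for $a_1,\dots,a_k$, each of squared length $L$. Let $v^1,\dots,v^k$ be their $Q$-minimising extensions. We identify a vector $v$ with the step function equal to $v_i$ on $\{|Lt-i|<1/2\}$. Then $v^1,\dots,v^k$ are orthonormal and have mean zero on $\{|t|<(n+\frac12)/L\}$, an interval which tends to $(-1,1)$.

If $t,t'$ lie in the cells of $i,l$, then $|l-i|+4\epsilon L\le L(|t-t'|+5\epsilon)$. The minimising extension is linear, so every $v=\sum_rc_rv^r$ with $\sum_rc_r^2=1$ satisfies
\begin{align}\label{e:q}
\frac12\iint_{[-M/L,M/L]^2}\frac{(v(t)-v(t'))^2}{(|t-t'|+5\epsilon)^2}\diff t\diff t'\le Q(v)\le La_k.
\end{align}
Together with the mean-zero condition, this bounds $v$ in $L^2(-R,R)$ for each fixed $R$. Partition $(-R,R)$ into intervals $I$ of length $\delta\ge\epsilon$, and let $v_I$ be the average of $v$ on $I$. By \eqref{e:q},
$$\sum_I\int_I(v-v_I)^2=\sum_I\frac1{2\delta}\iint_{I^2}(v(t)-v(t'))^2\diff t\diff t'\le36\,\delta La_k.$$
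Hence, along a subsequence, each $v^r$ converges in $L^2_{\rm loc}(\R)$ and almost everywhere. The limits are orthonormal and have mean zero on $(-1,1)$. By \eqref{e:q} and Fatou's lemma, each unit combination $v$ of the limits satisfies $\pi[v]^2\le a$.

For $e\in L^2(-1,1)$ of mean zero and $v\in L^2_{\rm loc}(\R)$ with $[v]<\infty$, we have
\begin{align}\label{e:dual}
\Bigl(\int_{-1}^1ev\Bigr)^2\le\langle e,\K e\rangle\,[v]^2.
\end{align}
For $v\in L^2(\R)$ this follows from Plancherel's theorem and the Cauchy--Schwarz inequality. For bounded $v$, use the logarithmic cut-offs $\zeta_R(t):=(1-\log_+|t|/\log R)_+$, which satisfy $[\zeta_R]\to0$ and $[v\zeta_R]\le[v]+\|v\|_\infty[\zeta_R]$. The general case follows because truncation does not increase $[v]$.

Choose the unit combination $v$ so that $e:=v|_{(-1,1)}$ is orthogonal to $e_1,\dots,e_{k-1}$. Then \eqref{e:dual} gives $1\le\nu_k^{-1}a/\pi$.
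\end{proof}

\section{Concluding remarks}

\begin{rem}[location of the threshold]\label{r:threshold}
By definition, $\nu_1^{-1}$ is the maximum of $[u]^2/\int|u'|^2$ over $0\ne u\in H_0^1(-1,1)$. The function $u=(1-t^2)/2$ has $[u]^2=1/\pi$ and $\int|u'|^2=2/3$, so $\beta_c\ge3$. On the other hand, the Cauchy--Schwarz inequality in Fourier variables and Wirtinger's inequality give
$$[u]^2<\|u\|_{L^2}\|u'\|_{L^2}\le\frac2\pi\int|u'|^2.$$
Taking $u=h_1$ shows that $\beta_c<4$. Thus, with no numerical input, $L\lambda_1(L)$ tends to $\pi\nu_1/2$, $\pi\nu_1$ and $\pi^2$ for $\beta=1,2,4$ respectively.
\end{rem}

\begin{rem}[linear statistics \& the local gap]
Since $\lambda_1(L)$ is non-increasing in $L$, the Theorem gives the Poincar\'e inequality
$$\Var(U)\le C_\beta L\,\E(U)\qquad(U\in\Cyl_L,\ L\ge1).$$
So no cylinder function improves on the order $1/L$ found in \cite{Suz24}. The constant, however, stops following the fluctuations of linear statistics at $\beta_c$. Their limiting variance keeps decreasing like $1/\beta$, while the phase stays uniform and holds $\lim_LL\lambda_1(L)$ at $\pi^2$. These are statements about Rayleigh quotients. The semigroup of the infinite system does not preserve $\Cyl_L$, and we make no claim about its long-time decay.
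\end{rem}

\end{document}
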